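\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\real}{\mathbb{R}_{+}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\title{Sum-to-Max-Covering by Weighted Averages: \\
A Short Proof that Approximate Min-Plus Reduces to Exact Min-Max}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bringmann, K\"unnemann, and W\k{e}grzycki (STOC 2019) showed how to
$(1+\eps)$-approximate All-Pairs Shortest Paths (APSP) on directed graphs with
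positive weights using $\Ot(n^{(\omega+3)/2}/\eps)$ arithmetic operations,
however large the weights are. They also showed that, for weights given in
floating-point, this problem is equivalent to exact Min-Max Product. Both results
rest on their Sum-to-Max-Covering theorem, which approximates all sums
$A[i]+B[j]$ of two positive vectors of length $n$ by a minimum of
$\Oh((\frac1\eps+\log n)\log\frac1\eps)$ maxima. Its proof treats close and
distant summands separately and decomposes the sorted input recursively.

We give a proof in a few lines, which also yields a better bound.
\begin{itemize}
\item A minimum of $\ceil{1/\eps}$ maxima suffices. Each is obtained by
multiplying $A$ by one scalar and $B$ by another, and the scalars depend only
on~$\eps$.
\item The number $\ceil{1/\eps}$ is exactly optimal in the worst case, for every
$n \ge \ceil{1/\eps}$.
\end{itemize}
We include complete derivations of the approximation scheme for directed APSP and
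of the equivalence. As in the original work, the exponent $(\omega+3)/2$ comes
from the Min-Max Product algorithm of Duan and Pettie.
\end{abstract}

\section{Introduction}

A common way to approximate a sum is to guess its order of magnitude and round
the summands accordingly. With weights between $1$ and $W$ there are about
$\log W$ magnitudes to try, and algorithms based on this \emph{scaling} technique
pay for each of them. Following Bringmann, K\"unnemann, and
W\k{e}grzycki~\cite{BKW}, we call an algorithm \emph{strongly polynomial} if it
performs a polynomial number of arithmetic operations, with a bound that does not
involve~$W$.

In this paper we guess a different quantity, namely the \emph{fraction} of the
sum that comes from the first summand. This fraction lies between $0$ and $1$
whatever the weights are, so $\ceil{1/\eps}$ guesses suffice. This observation
replaces the main construction of~\cite{BKW}.

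\subsection{Approximating APSP and Matrix Products}

We consider the following problems; Appendix~\ref{app:problems} has the exact
definitions. Weights are positive, and we normalize them to lie in
$\real := [1,\infty]$.

\begin{itemize}
\item \textbf{Path problems:} For every pair of vertices of a directed graph,
\emph{APSP} asks for the length of a shortest path, and \emph{All-Pairs
Bottleneck Path} asks for the largest possible value of the minimum edge weight
on a path.
\item \textbf{Matrix products:} The \emph{Min-Plus Product} of two $n\times n$
matrices $A,B$ has the entries $\min_k (A[i,k]+B[k,j])$. Their \emph{Min-Max
Product} has the entries $\min_k \max\{A[i,k],B[k,j]\}$.
\end{itemize}

Zwick~\cite{Zwick} used scaling to $(1+\eps)$-approximate APSP in time
$\Ot(\frac{n^\omega}{\eps}\log W)$, where $\omega$ is the matrix multiplication
exponent. The first truly subcubic strongly polynomial scheme for directed graphs
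was given in~\cite{BKW}, by a reduction to Min-Max Product. The reduction is
built on the following notion. An \emph{$\eps$-covering} of vectors
$A,B\in\real^n$ is a list of \emph{layers}
$(A^{(1)},B^{(1)}),\ldots,(A^{(s)},B^{(s)})$, each a pair of vectors in
$\real^n$, such that
\begin{equation}\label{eq:covering}
  A[i]+B[j] \;\le\; \min_{\ell\in[s]} \max\{A^{(\ell)}[i],B^{(\ell)}[j]\}
  \;\le\; (1+\eps)(A[i]+B[j])
  \qquad\text{for all } i,j\in[n].
\end{equation}
The Sum-to-Max-Covering theorem~\cite[Theorem~1.7]{BKW} says that an
$\eps$-covering with $\Oh((\frac1\eps+\log n)\log\frac1\eps)$ layers can be
computed in time linear in its size. Nearly all of the work in the reduction goes
into proving this theorem, so we ask:

\begin{center}
\emph{Is there a direct construction of $\eps$-coverings, and how many layers do
they need?}
\end{center}

\subsection{Our Results}

Our main result is that scalar multiples of the input form a covering. This
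implies the theorem of~\cite{BKW}, and removes both logarithms from its bound.

\begin{theorem}[Sum-to-Max-Covering]\label{thm:covering}
Let $A,B\in\real^n$, $\eps>0$, and $s:=\ceil{1/\eps}$. The layers
\[
  A^{(\ell)} := \frac{s+1}{\ell}\cdot A,
  \qquad
  B^{(\ell)} := \frac{s+1}{s+1-\ell}\cdot B
  \qquad (\ell=1,\ldots,s)
\]
form an $\eps$-covering of $A,B$. They can be computed with $\Oh(sn)$ arithmetic
operations.
\end{theorem}

In the worst case not a single layer can be saved, even by a construction that
inspects the input.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ and $n\ge\ceil{1/\eps}$ there are vectors $A,B\in\real^n$ all
of whose $\eps$-coverings have at least $\ceil{1/\eps}$ layers.
\end{theorem}

From Theorem~\ref{thm:covering} we derive the two principal consequences found
in~\cite[Theorems~1.3 and~1.4]{BKW}. Here and below, $0<\eps\le1$, and time is
the number of operations in the floating-point model of that paper, which we
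recall in Section~\ref{sec:model}.

\begin{theorem}\label{thm:apsp}
Directed APSP with positive weights has a strongly polynomial
$(1+\eps)$-approximation algorithm with running time
$\Ot(n^{(\omega+3)/2}/\eps)$.
\end{theorem}

\begin{theorem}\label{thm:equiv}
Let $c\ge2$. In the model of Section~\ref{sec:model}, the existence of strongly
polynomial algorithms with the following guarantees is equivalent:
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item time $\Ot(n^c/\poly(\eps))$ for $(1+\eps)$-Approximate Directed APSP,
\item time $\Ot(n^c/\poly(\eps))$ for $(1+\eps)$-Approximate Min-Plus Product,
\item time $\Ot(n^c)$ for exact Min-Max Product,
\item time $\Ot(n^c)$ for exact All-Pairs Bottleneck Path.
\end{enumerate}
\end{theorem}

The corresponding equivalence for convolutions follows in the same way
(Theorem~\ref{thm:conv}). The only result we use without proof is the Min-Max
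Product algorithm of Duan and Pettie~\cite{DP}, and we need it only for the
exponent in Theorem~\ref{thm:apsp}. The results of~\cite{BKW} on undirected APSP
and on graph characteristics do not involve coverings, and we do not discuss
them.

\subsection{Technical Overview}

For positive numbers $x,y$ and any $t\in(0,1)$, the sum $x+y$ is a weighted
average of $x/t$ and $y/(1-t)$, with weights $t$ and $1-t$. An average is at most
the maximum, and for $t=x/(x+y)$ the two numbers coincide. Hence
\begin{equation}\label{eq:identity}
  x+y \;=\; \min_{0<t<1}\ \max\Big\{\frac{x}{t},\ \frac{y}{1-t}\Big\}.
\end{equation}
This is an exact covering with infinitely many layers. We keep only the layers
$t=\frac{1}{s+1},\ldots,\frac{s}{s+1}$. To bound the loss, cut $x+y$ into $s$
equal units. After rounding both $x$ and $y$ up to whole units, we have at most
$s+1$ units in total, so the loss is a factor $1+1/s$. That is the entire proof.

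Rounding to whole units is also the basic step of scaling algorithms such as
Zwick's. There, the algorithm has to know the size of a unit, which costs the
factor $\log W$. Here the unit occurs only in the analysis.

For comparison, the proof in~\cite[Section~5]{BKW} combines two constructions.
Pairs whose ratio lies in $[\eps,1/\eps]$ are covered by geometric buckets,
grouped by residue class. All other pairs are covered by a variant of the
well-separated pair decomposition, which sorts the entries, splits them into
chunks on $\log n$ levels, separates alternate pairs of chunks, and shifts the
chunk boundaries. We need none of these steps, and no distinction between close
and distant pairs.

\subsection{Further Related Work}

\paragraph{Coverings}
Stoian~\cite{Stoian} applied Sum-to-Max-Covering to subset convolution, and
Uzna\'nski~\cite{Uznanski} recently used it to transfer a faster Min-Max Product
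algorithm to approximate APSP. Both invoke the theorem of~\cite{BKW} as a black
box, and we know of no other proof of it. Duan and Ren~\cite{DR} had earlier
related Min-Max Product to an approximate shortest path problem with capacities,
at the cost of a factor $\log W$.

\paragraph{Min-Max Product}
Vassilevska, Williams, and Yuster~\cite{VWY} solved this problem in truly
subcubic time, and Duan and Pettie~\cite{DP} lowered the exponent to
$(\omega+3)/2$. The preprint~\cite{Uznanski} lowers it further by a positive
constant. Our reduction works with any of these algorithms.

\paragraph{Origin of the ingredients}
Identity~\eqref{eq:identity} is a form of the classical mediant inequality.
Varying the weights in a weighted maximum is also a standard device in
multi-criteria optimization, known as Tchebycheff scalarization~\cite{Bowman}.
Our contribution is the observation that a uniform discretization
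of~\eqref{eq:identity} proves Sum-to-Max-Covering, with the optimal number of
layers. The lower bound is a fooling set argument, as used in communication
complexity~\cite{KN}. The reductions in Sections~\ref{sec:apsp},
\ref{sec:equiv}, and~\ref{sec:conv} follow~\cite{BKW} and~\cite{Zwick} with minor
changes, and are included to make the paper self-contained.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:apsp}
and~\ref{sec:equiv} derive Theorems~\ref{thm:apsp} and~\ref{thm:equiv} from
Theorem~\ref{thm:covering}. Section~\ref{sec:covering}, which can be read first,
proves Theorems~\ref{thm:covering} and~\ref{thm:lower}. Section~\ref{sec:conv}
treats convolutions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\real=[1,\infty]$, and we let $W$ be the
largest finite weight. The notation $\Ot$ hides factors polylogarithmic in
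$n/\eps$, and no dependence on $W$. We take $\omega$ to be any constant such that
$n\times n$ matrices can be multiplied in time $\Oh(n^\omega)$. Graphs have
$n\ge2$ vertices and no loops or parallel edges, and $d(u,v)$ is the distance
from $u$ to $v$. A $(1+\eps)$-approximation of $z$ is a value in
$[z,(1+\eps)z]$.

\subsection{Machine Model and Input Format}\label{sec:model}

We use the conventions of~\cite[Section~2.1]{BKW}. The machine is a Word RAM. In
approximate problems, weights are floating-point numbers with exponents of
$\Theta(\log n+\log\log W)$ bits. Arithmetic, comparisons, and access to the
exponent take constant time. In particular, for an $\Oh(\log n)$-bit integer $m$
we can write down $2^m$ in constant time. As in~\cite{BKW}, we calculate as if
arithmetic were exact. Remark~\ref{rem:rounding} shows that mantissas of
$\Oh(\log(n/\eps))$ bits suffice.

In exact problems, weights are $\Oh(\log n)$-bit integers. This is no
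restriction, because these problems depend only on the order of the weights. We
can sort the distinct input values (including $\infty$), replace each by its
\emph{rank}, solve the problem, and translate the resulting ranks back. For $N$
input values this adds time $\Oh(N\log N)$.

\section{Strongly Polynomial Approximation for Directed APSP}\label{sec:apsp}

We reduce approximate APSP to approximate Min-Plus Product, and the latter to
exact Min-Max Product. The first step is repeated squaring.

\begin{lemma}[cf.~\cite{Zwick}]\label{lem:squaring}
Let $L=\ceil{\log_2 n}$. A $(1+\eps)$-approximation of directed APSP can be
computed with $L$ calls to $(1+\frac{\eps}{2L})$-Approximate Min-Plus Product and
$\Oh(n^2L)$ further operations.
\end{lemma}

\begin{proof}
Let $\delta=\eps/(2L)$. Let $D_0[u,v]$ be the weight of the edge $(u,v)$, or
$\infty$ if there is none. Let $D_{r+1}$ be the entrywise minimum of $D_r$ and a
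$(1+\delta)$-approximate Min-Plus Product of $D_r$ with itself. By the triangle
inequality and induction, $D_r[u,v]\ge d(u,v)$ for all $r,u,v$.

We claim that $D_r[u,v]\le(1+\delta)^r w(P)$ for every simple path $P$ from $u$
to $v\ne u$ that has at most $2^r$ edges and total weight $w(P)$. If $P$ is a
single edge, this follows from $D_r\le D_0$. Otherwise $r\ge1$, and an inner
vertex $k$ splits $P$ into two paths with at most $2^{r-1}$ edges each. By
induction,
\[
  D_r[u,v]\le(1+\delta)\big(D_{r-1}[u,k]+D_{r-1}[k,v]\big)\le(1+\delta)^r w(P).
\]
Simple paths have fewer than $2^L$ edges, and
$(1+\delta)^L\le e^{\eps/2}\le1+\eps$. We may therefore output $D_L$, after
setting its diagonal to $0$.
\end{proof}

\begin{lemma}\label{lem:product}
If Min-Max Product can be computed in time $T(n)$, then a
$(1+\eps)$-approximation of Min-Plus Product can be computed in time
$\Oh((T(n)+n^2\log n)/\eps)$.
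\end{lemma}

\begin{algorithm}[ht]
\caption{$\textsc{ApproxMinPlus}(A,B,\eps)$}\label{alg:product}
\begin{algorithmic}[1]
\State $s:=\ceil{1/\eps}$
\State \Return the entrywise minimum of
$\textsc{MinMaxProduct}\big(\frac{s+1}{\ell}A,\ \frac{s+1}{s+1-\ell}B\big)$ over
$\ell=1,\ldots,s$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{alg:product}, passing to ranks for each of the $s$ products.
This takes the stated time. The algorithm multiplies the layers of
Theorem~\ref{thm:covering}, with $A,B$ read as vectors of length $n^2$.
Exchanging the two minima, its output at position $(i,j)$ is
\[
  \min_{k\in[n]}\ \min_{\ell\in[s]}\ \max\{A^{(\ell)}[i,k],B^{(\ell)}[k,j]\}.
\]
By~\eqref{eq:covering}, the inner minimum is a $(1+\eps)$-approximation of
$A[i,k]+B[k,j]$ for each $k$. Hence the output is a $(1+\eps)$-approximation of
$\min_k(A[i,k]+B[k,j])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apsp}]
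Duan and Pettie~\cite[Theorem~3.3]{DP} compute the $(\max,\min)$-product of two
$n\times n$ matrices in time $\Ot(n^{(\omega+3)/2})$. Reversing the order of the
entries gives the same bound $T(n)$ for Min-Max Product. By
Lemmas~\ref{lem:squaring} and~\ref{lem:product}, we approximate APSP in time
$\Oh((T(n)+n^2\log n)\,\eps^{-1}\log^2n)=\Ot(n^{(\omega+3)/2}/\eps)$.
\end{proof}

\section{Equivalence of Approximate APSP and Min-Max Product}\label{sec:equiv}

We arrange the four statements in a cycle. To return from approximate to exact
problems we exponentiate the weights, as~\cite{BKW} does for matrix products.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The implication (c)$\Rightarrow$(b) is Lemma~\ref{lem:product}, and
(b)$\Rightarrow$(a) is Lemma~\ref{lem:squaring}.

\emph{(a)$\Rightarrow$(d).} Let $w_1>w_2>\cdots>w_m$ be the distinct edge weights
of the given graph, and let $R$ be the least power of two with $R\ge2n$. Assign
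length $R^p$ to every edge of weight $w_p$. Since $m\le n^2$, these lengths are
floating-point numbers with $\Oh(\log n)$-bit exponents. Use (a) with a constant
$\eps$ to compute $2$-approximations $\tilde d(u,v)$ of all distances under these
lengths.

Let $u\ne v$. We have $\tilde d(u,v)=\infty$ exactly if there is no path from $u$
to $v$. Otherwise, let $w_p$ be the bottleneck value of $(u,v)$. Then every path
from $u$ to $v$ has an edge of length at least $R^p$, and some simple path has
only edges of length at most $R^p$. Thus
\[
  R^p\le\tilde d(u,v)\le2(n-1)R^p<R^{p+1},
\]
and we can read off $p$ from the exponent of $\tilde d(u,v)$.

\emph{(d)$\Rightarrow$(c).} After passing to ranks, the entries of $A,B$ lie in
$[N]$ for $N=2n^2$. Create vertices $a_i,b_k,c_j$ for $i,k,j\in[n]$, edges
$(a_i,b_k)$ of weight $N+1-A[i,k]$, and edges $(b_k,c_j)$ of weight $N+1-B[k,j]$.
The paths from $a_i$ to $c_j$ are exactly the paths $a_i,b_k,c_j$ with $k\in[n]$.
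So the bottleneck value of $(a_i,c_j)$ is $N+1-\min_k\max\{A[i,k],B[k,j]\}$, and
one call to (d) on $3n$ vertices gives the Min-Max Product.
\end{proof}

\section{Sum-to-Max-Covering}\label{sec:covering}

\subsection{Proof of Sum-to-Max-Covering}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
Fix $i,j$ and write $x=A[i]$ and $y=B[j]$. If $x$ or $y$ is infinite, then so are
all three terms of~\eqref{eq:covering}. Assume that both are finite.

For the lower bound, every $\ell\in[s]$ satisfies
\[
  x+y=\frac{\ell}{s+1}\,A^{(\ell)}[i]+\frac{s+1-\ell}{s+1}\,B^{(\ell)}[j]
  \le\max\{A^{(\ell)}[i],B^{(\ell)}[j]\}.
\]

For the upper bound, let $u=(x+y)/s$ and $\ell=\ceil{x/u}$. Since $0<x<su$, we
have $\ell\in[s]$. From $(\ell-1)u<x\le\ell u$ we get $y=su-x<(s+1-\ell)u$.
Therefore
\[
  \max\{A^{(\ell)}[i],B^{(\ell)}[j]\}
  =(s+1)\max\Big\{\frac x\ell,\ \frac y{s+1-\ell}\Big\}
  \le(s+1)u\le(1+\eps)(x+y).
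\]

Each entry of each layer costs one multiplication, which gives the time bound.
\end{proof}

\begin{remark}[Finite precision]\label{rem:rounding}
With $\gamma$-bit mantissas, round the multipliers and the products upwards. This
preserves the lower bound in~\eqref{eq:covering} and costs a factor of at most
$(1+2^{-\gamma})^2$ in the upper bound. For $\eps\le1$ and
$2^{-\gamma}\le\eps/9$, running the construction with parameter $\eps/3$ still
gives an $\eps$-covering, because $(1+\eps/3)(1+\eps/9)^2\le1+\eps$. No other
step of our reductions incurs a rounding error.
\end{remark}

\subsection{Optimality of the Number of Layers}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\ceil{1/\eps}$. For $i\in[s]$, set $A[i]=1+(i-1)M$ and $B[i]=1+(s-i)M$,
and set all other entries to $1$. With $S=2+(s-1)M$ we have
\[
  A[i]+B[j]=S+(i-j)M\qquad\text{for all } i,j\in[s].
\]
Since $\eps(s-1)<1$, we can choose $M>0$ so large that $\eps S<M$.

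Consider any $\eps$-covering. By the upper bound in~\eqref{eq:covering}, for each
$i\in[s]$ there is a layer $\ell_i$ in which both $A^{(\ell_i)}[i]$ and
$B^{(\ell_i)}[i]$ are at most $(1+\eps)S<S+M$. If $\ell_i=\ell_j=\ell$ for some
$i>j$, then
\[
  \max\{A^{(\ell)}[i],B^{(\ell)}[j]\}<S+M\le A[i]+B[j],
\]
contradicting the lower bound in~\eqref{eq:covering}. So the layers
$\ell_1,\ldots,\ell_s$ are distinct.
\end{proof}

\section{Strongly Polynomial Approximation for Min-Plus Convolution}
\label{sec:conv}

The equivalence for convolutions~\cite[Theorem~8.2]{BKW} is obtained in the same
way as for products.

\begin{theorem}\label{thm:conv}
Let $c\ge1$. In the model of Section~\ref{sec:model}, $(1+\eps)$-Approximate
Min-Plus Convolution has a strongly polynomial $\Ot(n^c/\poly(\eps))$-time
algorithm if and only if exact Min-Max Convolution has one with running time
$\Ot(n^c)$.
\end{theorem}

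\begin{proof}
To approximate a Min-Plus Convolution, compute the Min-Max Convolution of each of
the $\ceil{1/\eps}$ layers of Theorem~\ref{thm:covering} and return the entrywise
minimum. The proof of Lemma~\ref{lem:product} applies, with the minimum over $k$
replaced by the minimum over all pairs $(i,j)$ of a given sum.

Conversely, let $C$ be the Min-Max Convolution of $A,B$, whose entries we may
assume to be ranks. Let $\tilde C$ be a $2$-approximate Min-Plus Convolution of
the sequences $8^{A[i]}$ and $8^{B[j]}$. Since
$8^{\max\{a,b\}}\le8^a+8^b\le2\cdot8^{\max\{a,b\}}$, we have
$8^{C[k]}\le\tilde C[k]\le4\cdot8^{C[k]}$. Hence the exponent of $\tilde C[k]$
determines $C[k]$.
\end{proof}

\begin{remark}[Distant summands]
The $\Ot(n^{3/2}/\sqrt\eps)$-time convolution algorithm of~\cite{BKW} handles
close summands by a separate scaling argument, which we do not repeat. It uses
a covering, with $\Oh(\log n\log\frac1\eps)$ layers, only for summands whose
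ratio is outside $[\eps/4,4/\eps]$. Two of our layers suffice for this purpose.
Indeed, $s\le4/\eps$, and the proof of Theorem~\ref{thm:covering} selects
$\ell=1$ whenever $y\ge sx$ and $\ell=s$ whenever $x\ge sy$.
\end{remark}

\appendix

\section{Problem Definitions}\label{app:problems}

All inputs have entries or edge weights in $\real$. The $(1+\eps)$-approximate
version of a problem asks for a value in $[z,(1+\eps)z]$ in place of each output
value $z$.

\begin{description}
\item[Directed APSP.]
\emph{Input:} an edge-weighted directed graph on $n$ vertices.
\emph{Task:} for all $u,v$, find the least total weight $d(u,v)$ of a path from
$u$ to $v$, or $\infty$ if there is no path.

\item[All-Pairs Bottleneck Path.]
\emph{Input:} an edge-weighted directed graph on $n$ vertices.
\emph{Task:} for all $u\ne v$, find the \emph{bottleneck value}
$\max_P\min_{e\in P}w(e)$, where $P$ ranges over the paths from $u$ to $v$, or
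report that there is no path.

\item[Min-Plus Product and Min-Max Product.]
\emph{Input:} $n\times n$ matrices $A,B$.
\emph{Task:} for all $i,j\in[n]$, find $\min_k(A[i,k]+B[k,j])$ or
$\min_k\max\{A[i,k],B[k,j]\}$, respectively.

\item[Min-Plus Convolution and Min-Max Convolution.]
\emph{Input:} sequences $A,B$ indexed by $0,\ldots,n-1$.
\emph{Task:} for all $0\le k<n$, find $\min_{i+j=k}(A[i]+B[j])$ or
$\min_{i+j=k}\max\{A[i],B[j]\}$, respectively.
\end{description}

\end{document}
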